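\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{The Exact Leakage Exponent of Nearly Systematic Codes\\
for Binary--Input Wiretapped Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A systematic code leaks a fixed amount of information per source symbol to a
wiretapper, however well its check symbols are protected. We ask how far this
loss can be reduced if each source bit need only be computable, without a key,
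from $\ell$ fixed symbols of the transmitted codeword. For a binary symmetric
source, a binary--input degraded discrete memoryless wiretap channel with an
informative wiretap output, and any rate strictly below the secrecy capacity,
we show that the least leakage per source bit is $e^{-\ell E^*+o(\ell)}$. The
exponent $E^*$ is the value of an explicit optimization over sequences of input
distributions, with discount factor $1/2$. The converse covers nonlinear and
keyed encoders, and the direct part uses no key. When the wiretapper's channel
is binary and asymmetric, $E^*$ is the escape rate of a quadratic map, and it
strictly exceeds the exponent of any parity of independent bits. For the
Z--channel with crossover probability $1/3$, the base $e^{E^*}=2.2585\ldots$ is
transcendental. We also find the exact exponent when the local computation may
err with a fixed probability in $(0,1/2)$. In the same example, the base then
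becomes $3$.

\medskip\noindent
{\bf Index Terms:} wiretap channel, systematic codes, local decoding,
equivocation, masking, secrecy exponent.
\end{abstract}

\section{Introduction}

In the wiretap channel of Wyner \cite{Wyner75}, a message can be delivered
reliably and with full equivocation at every rate below the secrecy capacity.
Merhav \cite{Merhav08} characterized the optimum equivocation when the two
receivers also have side information and the legitimate parties share a key,
and his model was later studied without the degradedness assumptions in
\cite{VPS14}. By regarding the side information as the received uncoded part
of a codeword, he obtained the limits of systematic codes. One of his
conclusions is that these codes cannot be fully secure. If $W$ is the
wiretapper's observation of an uncoded source symbol $U$, then their
equivocation is at most $H(U|W)$, whereas general codes reach $H(U)$. Neither
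bandwidth nor encryption of the check symbols removes the loss $I(U;W)$.

What a systematic code offers in return is that any source symbol can be read
off the codeword without decoding it. Much of this benefit remains if the
symbol can be computed from a few code symbols, as in the quick--look--in codes
of Massey and Costello \cite{MC71}. Let us call a code
{\it $\ell$--systematic} if each source bit is a function of at most $\ell$
code symbols. The two classes compared in \cite[Section 3]{Merhav08}
correspond to $\ell=1$ and to unrestricted $\ell$. How fast can the loss
$I(U;W)$ be made to decay between these extremes?

Related results are available for linear schemes. In a coset code, the source
bits form a syndrome, and $\ell$ is the degree of the parity checks. Gallager's
bound on the entropy of a check \cite{Gallager63}, and its extensions to
symmetric channels \cite{SU03}, \cite{WS07}, then limit the decay to be
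exponential in $\ell$. In the literature on side--channel attacks, a secret is
masked by writing it as a sum of uniformly distributed shares, and its leakage
through a noisy channel is known to decay exponentially with the number of
shares \cite{CJRR99}, \cite{DFS16}. Coset codes that minimize the leakage over
symmetric and erasure channels are studied in \cite{PB26}, and the exact
secrecy exponents of random code ensembles were found in \cite{PTM17}. These
works do not determine the best exponent in $\ell$ over all encoders and all
read--out functions.

In this paper, we determine that exponent for the binary symmetric source and
binary--input degraded wiretap channels, at all rates strictly below the
secrecy capacity. For symmetric channels it has the value suggested by the
linear theory, so nonlinear codes do not improve it. For asymmetric channels the
answer has a different form. The bits that mask a source bit should, in
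general, be drawn from a mixture of many i.i.d.\ distributions, each of which
conceals the outputs that would give away the parity under its predecessor.
The exponent is a discounted sum along this chain of distributions. The
matching converse is based on a chain of unbiased estimators, each of which
estimates the second moment of its predecessor, with a suitable sign.

In Section 2, we define the problem and state and discuss the results. In
Section 3, we evaluate the exponent and compare it with that of independent
masking bits. Sections 4 and 5 contain the proofs of the converse parts and of
the direct parts, respectively.

\section{Problem Formulation and Main Results}

Capital letters denote random variables, and lower case letters denote their
values. We write $X^n=(X_1,\ldots,X_n)$ and $X_S=(X_i)_{i\in S}$, and we use
bold face for vectors whose length is understood. Information is measured in
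nats, $h(\cdot)$ is the binary entropy function, $[t]_+=\max\{0,t\}$, and
$\oplus$ is addition modulo 2. Expectation is denoted by $\bE$, and
expectation over the wiretapper's output, given the channel input $x$ (a
letter or a vector), is denoted by $\bE_x$.

The source $U^N$ consists of independent fair bits. A codeword
$X^n\in\{0,1\}^n$ is sent over a discrete memoryless channel $P_{Y|X}$ to the
legitimate receiver, and $Y^n$ passes through a second one, $P_{Z|Y}$, to the
wiretapper. The secrecy capacity is
$$C_s=\max_{P_X}[I(X;Y)-I(X;Z)]=\max_{P_X}[H(X|Z)-H(X|Y)].$$
We assume throughout that $C_s>0$ and that
$P_{Z|X}(\cdot|0)\ne P_{Z|X}(\cdot|1)$. If the latter fails, nothing leaks.
Letters of the output alphabet $\calZ$ that never occur are discarded.

The encoder observes $U^N$ and an independent key $K$, and it may randomize
privately, as in the direct parts of \cite{Wyner75} and \cite{Merhav08}. The
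decoder computes $\hat U^N$ from $(Y^n,K)$. Given a bandwidth expansion factor
$\lambda$ for the entire codeword, a key rate $R\ge0$, a positive integer
$\ell$, and $\delta\in[0,1/2)$, we call $\Delta$ {\it achievable} if for every
$\epsilon>0$ there are codes with arbitrarily large $N$ such that:
\begin{enumerate}
\item $n/N\le\lambda+\epsilon$ and $H(K)/N\le R+\epsilon$.
\item $\Pr\{\hat U^N\ne U^N\}\le\epsilon$.
\item $H(U^N|Z^n)\ge N(\Delta-\epsilon)$.
\item There are fixed sets $S_i\subseteq\{1,\ldots,n\}$, $|S_i|\le\ell$, and
fixed binary {\it read--out functions} $f_i$, with
$$\frac1N\sum_{i=1}^N\Pr\{f_i(X_{S_i})\ne U_i\}\le\delta.$$
\end{enumerate}
For $\delta=0$, the last requirement says that the code is
$\ell$--systematic. The {\it least leakage}, $L(\ell,\delta)$, is $\ln2$ minus
the supremum of the achievable values of $\Delta$.

For $a,b\in[0,1]$, define
\begin{equation}
P_a^{\pm}(z)=(1-a)P_{Z|X}(z|0)\pm aP_{Z|X}(z|1),\qquad
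\chi(a,b)=\sum_{z\in\calZ}\frac{[P_a^-(z)]^2}{P_b^+(z)},
\end{equation}
where $0/0=0$ and $t/0=\infty$ for $t>0$. The function $\chi$ is jointly convex
and lower semicontinuous. It is positive, since the two rows of $P_{Z|X}$
differ, and $\chi(a,a)\le1$. Our main quantity is
\begin{equation}
\label{Estar}
E^*=\sup_{a_0,a_1,\ldots\in[0,1]}\ \sum_{j=0}^\infty 2^{-j-1}
\ln\frac1{\chi(a_j,a_{j+1})}.
\end{equation}
We will compare it with
\begin{equation}
E^-=\max_a\ln\frac1{\chi(a,a)}\qquad\mbox{and}\qquad
E^+=\max_{a,b}\ln\frac1{\chi(a,b)}.
\end{equation}
As $C_s>0$, the rows of $P_{Z|X}$ have overlapping supports, and so
$\chi(\frac12,\frac12)<1$. Hence $0<E^-\le E^*\le E^+<\infty$.

\begin{theorem}
For every $\ell$, $\lambda$ and $R$, every $\ell$--systematic code satisfies
$$\frac1NI(U^N;Z^n)\ge\frac12e^{-\ell E^*}.$$
If $\lambda C_s>\ln2$, then, even without a key,
$$L(\ell,0)\le\exp\{-\ell E^*+O(\sqrt\ell\ln\ln\ell)\}
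\qquad\mbox{as }\ell\to\infty.$$
\end{theorem}

\begin{theorem}
Let $0<\delta<1/2$ and $\lambda C_s>\ln2$. Then, for every $R\ge0$,
$$\frac12(1-2\delta)^2e^{-\ell E^+}\le L(\ell,\delta)\le
\exp\{-\ell E^++o(\ell)\}.$$
\end{theorem}

Theorem 1 rests on a result about a single bit. Let
\begin{equation}
\Lambda_k=\inf\ \bE\Big\{\big(\bE[f(X^k)|Z^k]\big)^2\Big\},
\end{equation}
where the infimum is over all distributions of $X^k$ and all functions
$f:\{0,1\}^k\to\{-1,1\}$.

\begin{theorem}
For every $k\ge2$,
$$e^{-kE^*}\le\Lambda_k\le e^{E^+}(2+\log_2k)^2e^{-kE^*}.$$
The upper bound is achieved by the parity function and a mixture of at most
$2+\log_2k$ i.i.d.\ distributions. The lower bound holds also for $k=1$.
\end{theorem}

\noindent
{\bf Discussion:}
By Theorem 1, replacing the loss $I(U;W)$ of \cite{Merhav08} by a small number
$\eta$ takes $\ell=(1+o(1))\ln(1/\eta)/E^*$ code symbols per read--out. The
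exponent depends on the wiretapper's channel $P_{Z|X}$ alone. A key, extra
bandwidth and a better main channel leave it unchanged. Without a key, the
condition on $\lambda$ is necessary except for its boundary, since every code
leaks at least $\ln2-\lambda C_s$ per source bit, asymptotically
\cite{Wyner75}.

The discount factor in (\ref{Estar}) can be understood as follows. If $X^k$ is
i.i.d.\ Bernoulli($a_0$), then the mean squared posterior bias of its parity is
$\chi(a_0,a_0)^k$, and in general, most of it comes from rare outputs. Suppose
that the encoder sometimes uses Bernoulli($a_1$) bits instead, which produce
those outputs more often. On seeing such an output, the wiretapper can no
longer trust the first explanation. If the two components have weights
$\pi_0$ and $\pi_1$, the contribution of the first is bounded by a constant
times $(\pi_0^2/\pi_1)\chi(a_0,a_1)^k$. But the second component must also
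carry the bit, so it needs a third component to conceal it, and so on. Each
weight appears squared in one of these terms and to the power $-1$ in another.
Balancing the terms gives the factors $2^{-j-1}$. If the read--out may err,
the second component need not carry the bit. The chain then ends after one
step, and the exponent is $E^+$. Very rare errors do not suffice for this:
we show in Section 4 that $L(\ell,\delta)\ge\frac18e^{-\ell E^*}$ whenever
$\delta\le e^{-\ell E^*}/16$.

Theorem 3 also gives the best masking of one fair bit by $k+1$ binary shares,
when reconstruction is perfect and each share leaks through $P_{Z|X}$. Take $k$
shares as in the theorem, and let the last one be their parity plus the secret.
By (\ref{pinsker}) below, the leakage is within a factor $O(\ln^2k)$ of the
least possible.

Like the systematic property itself, requirement 4 concerns the transmitted
codeword. It gives the legitimate receiver local access to the source when the
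main channel is noiseless, as in the two binary examples of
\cite[Section 3]{Merhav08}. We do not treat larger input alphabets, adaptively
chosen sets $S_i$, or the boundary case $\lambda C_s=\ln2$.

Finally, $E^*$ can be computed by convex programming. Let $g_{-1}\equiv1$, and
for $J\ge1$, let $A_J$ be the minimum of $\max_x\bE_xg_{J-1}^2$ over all real
functions $g_0,\ldots,g_{J-1}$ on $\calZ$ that satisfy
\begin{equation}
\label{chain}
(-1)^x\bE_xg_j\ge\bE_xg_{j-1}^2,\qquad x=0,1,\quad j=0,\ldots,J-1.
\end{equation}
The following lemma is proved in Section 4.

\begin{lemma}
For every $J\ge1$,
\begin{equation}
\label{dual}
2^{-J}\ln A_J=\max_{a_0,\ldots,a_J}\sum_{j=0}^{J-1}2^{-j-1}
\ln\frac1{\chi(a_j,a_{j+1})}.
\end{equation}
Consequently, $\ln A_1=E^+$ and
\begin{equation}
\label{approx}
0\le E^*-2^{-J}\ln A_J\le2^{-J}E^+.
\end{equation}
\end{lemma}

\section{Dependent Vs.\ Independent Masking Bits}

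The parity of independent bits with parameters $a_1,\ldots,a_k$ has mean
squared posterior bias $\prod_i\chi(a_i,a_i)$. Thus, $E^-$ is the best exponent
that such a parity can have. We now examine when $E^*$ is larger.

\medskip\noindent
{\bf 1. A dichotomy:}
Either $E^-=E^*=E^+$ or $E^-<E^*<E^+$.

Suppose first that $E^*=E^-$, and let $a$ attain $E^-$. Since
$\chi(0,0)=\chi(1,1)=1$, we have $0<a<1$, and so $\chi$ is smooth near
$(a,a)$. The constant sequence $a_j=a$ attains the supremum in (\ref{Estar}).
Varying $a_0$ shows that the derivative of $\chi$ in its first argument
vanishes at $(a,a)$. Varying $a_1$ then shows the same for the second argument.
By convexity, $(a,a)$ is a global minimizer, and $E^+=E^-$.

Suppose next that $E^*=E^+$. By (\ref{approx}),
$2^{-J}\ln A_J\ge(1-2^{-J})E^+$, so all $J$ pairs $(a_j,a_{j+1})$ of a
maximizer in (\ref{dual}) minimize $\chi$. By convexity, so does their average,
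whose two coordinates differ by at most $1/J$. Letting $J\to\infty$ and using
lower semicontinuity, we obtain a minimizer on the diagonal, and again
$E^+=E^-$.

\medskip\noindent
{\bf 2. Symmetric channels:}
If a permutation of $\calZ$ interchanges the two rows of $P_{Z|X}$, then
$\chi(a,b)=\chi(1-a,1-b)$, and the minimum is at $(\frac12,\frac12)$. All three
exponents coincide. In particular, $e^{-E^*}=(1-2p)^2$ for the binary symmetric
channel with crossover probability $p$, and $e^{-E^*}=1-p$ for the erasure
channel with erasure probability $p$. These are the wiretapper's channels in
the binary examples of \cite{Merhav08}.

\medskip\noindent
{\bf 3. Binary asymmetric channels:}
Let $\calZ=\{0,1\}$, let $p_x$ be the crossover probability of input $x$, and
put
$$v_x=\frac{p_x(1-p_x)}{(1-p_0-p_1)^2}.$$
A function $g$ on $\calZ$ is determined by the two numbers
$w(x)=(-1)^x\bE_xg$, and
$$\bE_xg^2=w(x)^2+v_x[w(0)+w(1)]^2.$$
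This is monotone in $w\ge0$, so it is optimal to have equalities in
(\ref{chain}). Lemma 1 therefore gives
\begin{equation}
E^*=\lim_{J\to\infty}2^{-J}\ln\max_xw_J(x),
\end{equation}
where $w_0=(1,1)$ and
\begin{equation}
\label{quad}
w_{j+1}(x)=w_j(x)^2+v_x[w_j(0)+w_j(1)]^2.
\end{equation}
In other words, $E^*$ is the rate at which the orbit of $(1,1)$ escapes to
infinity under a quadratic map.

Let $v=\max\{v_0,v_1\}$, so that $A_1=1+4v$. If $p_0\ne p_1$, then
$v_0\ne v_1$, because $p_0+p_1\ne1$. Hence $w_1(0)+w_1(1)<2A_1$, and
(\ref{quad}) yields $A_2<A_1^3$. By (\ref{approx}),
$E^*\le\frac14\ln A_2+\frac14E^+<E^+$. In view of the dichotomy,
$E^-<E^*<E^+$ whenever $p_0\ne p_1$.

\medskip\noindent
{\bf 4. A transcendental example:}
For the Z--channel, $p_0=0$, so that $w_j(0)=1$ and $v=p_1/(1-p_1)$. The
substitution $\zeta_j=(1+v)w_j(1)+v$ turns (\ref{quad}) into
$$\zeta_{j+1}=\zeta_j^2+2v,\qquad\zeta_0=1+2v,$$
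and $e^{E^*}=\lim_j\zeta_j^{2^{-j}}$. For $p_1=1/3$, this is the sequence
$2,5,26,677,458330,\ldots$, generated by $\zeta\mapsto\zeta^2+1$, whose growth
was studied by Aho and Sloane \cite{AS73}. Here $\zeta_j^{2^{-j}}$ increases
and $(\zeta_j+1)^{2^{-j}}$ decreases, which gives $e^{E^*}=2.2585\ldots$. For
this channel,
$$\chi(a,b)=\frac{(1-4a/3)^2}{1-2b/3}+\frac{2a^2}{3b},$$
and we obtain the following bases of exponential decay.
\begin{center}
\begin{tabular}{ll}
\hline
parity of independent fair bits & $1/\chi(\frac12,\frac12)=2$\\
best parity of independent bits & $e^{E^-}=1+2/\sqrt3=2.1547\ldots$\\
best $\ell$--systematic codes & $e^{E^*}=2.2585\ldots$\\
best codes with read--out error $0<\delta<1/2$ & $e^{E^+}=3$\\
\hline
\end{tabular}
\end{center}

Dubickas \cite{Dubickas22} proved that if integers $\zeta_j\to\infty$ are
generated by iterating a monic polynomial of degree $d\ge2$ with rational
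coefficients, then $\xi=\lim_j\zeta_j^{d^{-j}}$ is transcendental, or an
integer, or a quadratic Pisot unit with conjugate $1/\xi$. In the last case,
$\xi+1/\xi$ is an integer. For $\xi=2.2585\ldots$ we have
$\xi+1/\xi=2.70\ldots$, so $e^{E^*}$ is transcendental. On the other hand,
each $\Lambda_k$ is algebraic, being the infimum of a semialgebraic function
defined over the rationals. Thus $\Lambda_k>e^{-kE^*}$ for every $k$. For this
channel, the optimum exponent cannot be attained by adding, modulo 2, bits that
are computed from independent blocks of bounded length.

\section{Proof of the Converse Parts}

We first relate (\ref{Estar}) to the functions in (\ref{chain}). The case $J=1$
is a form of the classical duality between unbiased estimation and
$\chi^2$--divergence \cite{Barankin49}.

\medskip\noindent
{\it Proof of Lemma 1.}
As the rows of $P_{Z|X}$ are linearly independent, the two means
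$\bE_0g_j$ and $\bE_1g_j$ can be prescribed at will. Hence (\ref{chain}) can be
satisfied with strict inequalities. A bound on the objective bounds $g_{J-1}$,
and then, through (\ref{chain}), all the other $g_j$. So the minimum $A_J$ is
attained. Let $g_0,\ldots,g_{J-1}$ attain it. By induction,
$\bE_xg_j^2\ge(\bE_xg_j)^2\ge1$.

Given $a_0,\ldots,a_J$, put $s_j=\sum_zP^+_{a_j}(z)g_{j-1}^2(z)$. Then $s_0=1$,
$s_j\ge1$, and $s_J\le A_J$. By (\ref{chain}) and the Cauchy--Schwarz
inequality,
\begin{equation}
\label{cs}
s_j^2\le\Big[\sum_zP^-_{a_j}(z)g_j(z)\Big]^2\le\chi(a_j,a_{j+1})s_{j+1}.
\end{equation}
Taking logarithms and summing with weights $2^{-j-1}$, we get
\begin{equation}
\label{tele}
\sum_{j=0}^{J-1}2^{-j-1}\ln\frac1{\chi(a_j,a_{j+1})}
\le\sum_{j=0}^{J-1}\big[2^{-j-1}\ln s_{j+1}-2^{-j}\ln s_j\big]
=2^{-J}\ln s_J\le2^{-J}\ln A_J.
\end{equation}

To obtain equality, consider the minimization of $A$ subject to (\ref{chain})
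and $\bE_xg_{J-1}^2\le A$, $x=0,1$. This program is convex and strictly
feasible, so it has Lagrange multipliers. Write those of the $j$--th pair of
constraints in (\ref{chain}) as $\rho_j\cdot(1-a_j,a_j)$, with $\rho_j\ge0$ and
$a_j\in[0,1]$, and those of the last pair as $\rho_J\cdot(1-a_J,a_J)$.
Stationarity in $A$ and in $g_j(z)$ gives
$$\rho_J=1,\qquad\rho_jP^-_{a_j}(z)=2\rho_{j+1}P^+_{a_{j+1}}(z)g_j(z).$$
By complementary slackness, $s_J=A_J$ and
$$\rho_js_j=\rho_j\sum_zP^-_{a_j}(z)g_j(z)=2\rho_{j+1}s_{j+1}.$$
Thus all $\rho_j$ are positive, and
$P^-_{a_j}=(s_j/s_{j+1})P^+_{a_{j+1}}g_j$. It follows that
$\chi(a_j,a_{j+1})=s_j^2/s_{j+1}$, so (\ref{tele}) holds with equalities. This
proves (\ref{dual}).

The terms with $j\ge J$ in (\ref{Estar}) sum to at most $2^{-J}E^+$, and they
are nonnegative if $a_j=a_J$ for all $j>J$. This proves (\ref{approx}). \eop

The next lemma extends one function $g$ to an unbiased estimator of an
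arbitrary function of a block. Estimators obtained by inverting a channel
coordinatewise are familiar from population recovery, see, e.g.,
\cite{PSW17}. We need a bound on the second moment that depends on the input
and has the same product form as the hypothesis, so that it can be iterated.

\begin{lemma}
Let $g$ be a real function on $\calZ$ with $w(x)=(-1)^x\bE_xg>0$ for $x=0,1$.
If $|\phi(x^k)|\le\prod_{i=1}^kw(x_i)$ for all $x^k$, then there is a real
function $G$ on $\calZ^k$ such that, for all $x^k$,
$$\bE_{x^k}G=\phi(x^k),\qquad\bE_{x^k}G^2\le\prod_{i=1}^k\bE_{x_i}g^2.$$
\end{lemma}

\noindent
{\it Proof.}
The function $\gamma=[w(0)-g]/[w(0)+w(1)]$ satisfies $\bE_x\gamma=x$, and its
variance $V_x$ under input $x$ satisfies
\begin{equation}
\label{var}
w(x)^2+V_x[w(0)+w(1)]^2=\bE_xg^2.
\end{equation}
We use induction on $k$, the case $k=0$ being trivial. Put
$\Pi=\prod_{i<k}\bE_{x_i}g^2$. For $t=0,1$, the induction hypothesis, applied
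to $\phi(\cdot,t)/w(t)$, gives a function $G_t$ on $\calZ^{k-1}$ with mean
$\phi(x^{k-1},t)$ and second moment at most $w(t)^2\Pi$. Let
$$G(z^k)=[1-\gamma(z_k)]G_0(z^{k-1})+\gamma(z_k)G_1(z^{k-1}).$$
We can write $G=G_{x_k}+(\gamma-x_k)(G_1-G_0)$. Given $x^k$, the factor
$\gamma(Z_k)-x_k$ has zero mean and is independent of $Z^{k-1}$. Therefore
$\bE_{x^k}G=\phi(x^k)$, and
\begin{align*}
\bE_{x^k}G^2&=\bE_{x^{k-1}}G_{x_k}^2+V_{x_k}\bE_{x^{k-1}}(G_1-G_0)^2\\
&\stackrel{\rm(a)}{\le}\big\{w(x_k)^2+V_{x_k}[w(0)+w(1)]^2\big\}\Pi\\
&\stackrel{\rm(b)}{=}\Pi\cdot\bE_{x_k}g^2,
\end{align*}
where (a) is the triangle inequality in $L_2$ and (b) is (\ref{var}). \eop

We now prove the lower bound of Theorem 3. Let $k\ge1$, let the distribution of
$X^k$ and the function $f$ be arbitrary, and put
$\Lambda=\bE\{(\bE[f(X^k)|Z^k])^2\}$. Let $g_0,\ldots,g_{J-1}$ attain $A_J$,
and define, for $j=0,\ldots,J$,
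$$\Psi_j(x^k)=\prod_{i=1}^k\bE_{x_i}g_{j-1}^2,\qquad\psi_j=\bE\Psi_j(X^k).$$
Then $\psi_0=1$, $\psi_j\ge1$, and $\psi_J\le A_J^k$. By (\ref{chain}), for
each $j<J$, Lemma 2 applies with $g=g_j$ and $\phi=f\Psi_j$. The resulting $G$
satisfies $\bE G^2\le\psi_{j+1}$, and
\begin{equation}
\psi_j\stackrel{\rm(a)}{=}\bE\{f(X^k)G(Z^k)\}
=\bE\big\{\bE[f(X^k)|Z^k]\,G(Z^k)\big\}
\stackrel{\rm(b)}{\le}\sqrt{\Lambda\psi_{j+1}},
\end{equation}
where (a) holds because $G$ is unbiased and $f^2=1$, and (b) is the
Cauchy--Schwarz inequality. Telescoping as in (\ref{tele}), we find
$$(1-2^{-J})\ln\frac1\Lambda\le2^{-J}\ln\psi_J\le k2^{-J}\ln A_J\le kE^*.$$
Letting $J\to\infty$ gives $\Lambda\ge e^{-kE^*}$.

To pass to codes, we use the inequalities
\begin{equation}
\label{pinsker}
\frac{t^2}2\le\ln2-h\Big(\frac{1+t}2\Big)
=\sum_{j=1}^\infty\frac{t^{2j}}{2j(2j-1)}\le t^2\ln2,\qquad|t|\le1.
\end{equation}
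Given any code, let $\theta_i=\bE\{(\bE[(-1)^{U_i}|Z_{S_i}])^2\}$. Since the
source bits are independent and fair,
\begin{equation}
\label{single}
I(U^N;Z^n)\ge\sum_{i=1}^NI(U_i;Z_{S_i})\ge\frac12\sum_{i=1}^N\theta_i.
\end{equation}
The key and the private randomization affect only the joint distribution of
$(U_i,X_{S_i})$. For an $\ell$--systematic code, $(-1)^{U_i}$ is a function of
$X_{S_i}$, and so $\theta_i\ge e^{-\ell E^*}$. This proves the converse part of
Theorem 1.

Now let $\delta_i=\Pr\{f_i(X_{S_i})\ne U_i\}$. Apply Lemma 2 to
$\phi=(-1)^{f_i}$ and the function $g_0$ that attains $A_1=e^{E^+}$. As
$Z_{S_i}$ is independent of $U_i$ given $X_{S_i}$,
$$(1-2\delta_i)^2=\big(\bE\{(-1)^{U_i}G(Z_{S_i})\}\big)^2
\le\theta_ie^{\ell E^+}.$$
Substituting in (\ref{single}) and using convexity proves the converse part of
Theorem 2.

For the claim about very rare errors, note that $(-1)^{U_i}$ and
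$(-1)^{f_i(X_{S_i})}$ are at $L_2$ distance $2\sqrt{\delta_i}$. Conditional
expectation does not increase this distance, so
$\theta_i\ge[e^{-\ell E^*/2}-2\sqrt{\delta_i}]_+^2$. The last expression is
convex and non--increasing in $\delta_i$. Hence (\ref{single}) gives
$L(\ell,\delta)\ge\frac18e^{-\ell E^*}$ for $\delta\le e^{-\ell E^*}/16$.

\section{Proof of the Direct Parts}

We start with the upper bound of Theorem 3. Let $J=\lceil\log_2k\rceil$, let
$a_0,\ldots,a_J$ attain the maximum in (\ref{dual}), and set $a_j=a_J$ for
$j>J$. The numbers
$$E_j=\sum_{i=0}^\infty2^{-i-1}\ln\frac1{\chi(a_{j+i},a_{j+i+1})}$$
are finite, and they satisfy $E_{J+1}=E_J$,
\begin{equation}
\label{bellman}
\chi(a_j,a_{j+1})=e^{E_{j+1}-2E_j},\qquad\mbox{and}\qquad
E_0\ge2^{-J}\ln A_J\ge E^*-\frac{E^+}k.
\end{equation}
Put $\Sigma=\sum_{j=0}^Je^{kE_j}$ and $\pi_j=e^{kE_j}/\Sigma$. Let $\mu$ be the
distribution on $\{0,1\}^k$ obtained by choosing $j\in\{0,\ldots,J\}$ with
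probability $\pi_j$ and then drawing $k$ i.i.d.\ Bernoulli($a_j$) bits. Under
$\mu$, the mean squared posterior bias of the parity is
\begin{align}
\theta&=\sum_{z^k}\frac{\big[\sum_{j=0}^J\pi_j\prod_iP^-_{a_j}(z_i)\big]^2}
{\sum_{j=0}^J\pi_j\prod_iP^+_{a_j}(z_i)}\nonumber\\
&\stackrel{\rm(a)}{\le}(J+1)\sum_{j=0}^J\frac{\pi_j^2}{\pi_{j+1}}
\chi(a_j,a_{j+1})^k\nonumber\\
&\stackrel{\rm(b)}{=}\frac{(J+1)^2}{\Sigma}\nonumber\\
&\stackrel{\rm(c)}{\le}e^{E^+}(2+\log_2k)^2e^{-kE^*}.\label{theta}
\end{align}
In (a), we applied the Cauchy--Schwarz inequality to the numerator, and for its
$j$--th term we kept only the term $\min\{j+1,J\}$ of the denominator. Steps
(b) and (c) follow from (\ref{bellman}) and $\Sigma\ge e^{kE_0}$. This
completes the proof of Theorem 3.

\medskip
Giving each source bit a block of its own would make the bandwidth grow with
$\ell$. Instead, all source bits will draw their masks from a small common
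pool. To make this safe, the masked bits are sent by a short inner code, which
hides almost all of them completely. The inner code comes from the following
lemma, whose proof is a variant of the random coloring argument of
\cite{Csiszar96}. From now on, $P_X$ attains $C_s$, and single--letter entropies
refer to this $P_X$.

\begin{lemma}
Let $0<r<H(X|Z)$, let $\calT$ be the set of binary words of length $n_0$ and
weight $\lfloor n_0P_X(1)\rfloor$, and let $N_0=\lceil n_0r/\ln2\rceil$. There
is $c>0$ such that for all large $n_0$, there exist a partition of $\calT$ into
nonempty sub--codes $\calC_t$, $t\in\{0,1\}^{N_0}$, and a distribution $Q$ on
$\calZ^{n_0}$, for which
$$\Pr\{\bz|\calC_t\}\ge(1-e^{-cn_0})Q(\bz)\qquad\mbox{for all }t,\bz.$$
Here $\Pr\{\bz|\calC_t\}$ is the wiretapper's output distribution when the
input is uniform on $\calC_t$.
\end{lemma}

\noindent
{\it Proof.}
Let the input be uniform on $\calT$. Put $\alpha=[H(X|Z)-r]/2$,
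$\kappa=e^{-n_0(r+\alpha)}$, and $\eta=e^{-n_0\alpha/3}$. Call a pair
$(\bx,\bz)$ {\it bad} if $\Pr\{\bx|\bz\}>\kappa$, and {\it good} otherwise.
Each $\bz$ belongs to at most $1/\kappa=e^{n_0[H(X|Z)-\alpha]}$ bad pairs.
Under the i.i.d.\ distribution $P_{XZ}^{n_0}$, the set of bad pairs therefore
has probability at most
$$e^{-n_0\alpha/2}+P_{XZ}^{n_0}\Big\{\prod_iP_{X|Z}(X_i|Z_i)>
e^{-n_0[H(X|Z)-\alpha/2]}\Big\},$$
which is exponentially small. Our distribution is the i.i.d.\ one conditioned
on the input being in $\calT$, an event of probability at least $1/n_0$ for
large $n_0$. So $\Pr\{\mbox{bad}\}$ is exponentially small too.

Assign the words of $\calT$ to the sub--codes independently and uniformly, and
consider the sums
$$\frac{|\calC_t|}{|\calT|}\qquad\mbox{and}\qquad
\sum_{\bx\in\calC_t:\ (\bx,\bz)\ {\rm good}}\Pr\{\bx|\bz\}.$$
Their means are $2^{-N_0}$ and $2^{-N_0}\Pr\{\mbox{good}|\bz\}$. Both consist
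of independent terms in $[0,\kappa]$, the first one because $H(X)>r+\alpha$.
By the Chernoff bound, each sum deviates from its mean by more than
$\eta2^{-N_0}$ with probability at most
$$2\exp\{-\eta^22^{-N_0}/(3\kappa)\}\le2\exp\{-e^{n_0\alpha/3}/6\}.$$
There are only exponentially many sums, so for some partition no such
deviation occurs. Its sub--codes are nonempty, and by Bayes' rule,
$$\Pr\{\bz|\calC_t\}\ge
\frac{\Pr\{\bz\}\,[\Pr\{\mbox{good}|\bz\}-\eta]_+}{1+\eta}.$$
The right--hand side does not depend on $t$, and its sum over $\bz$ is at least
$(1-\Pr\{\mbox{bad}\}-\eta)/(1+\eta)$. Normalizing it gives $Q$. \eop

\noindent
{\bf The code.}
Choose $0<r<H(X|Z)$ and $\tau>0$ such that, with $R_0=H(X|Y)\ln2/r$,
\begin{equation}
\label{budget}
\tau+\frac{\ln2}r+\frac{R_0+3\tau}{C_s}<\lambda.
\end{equation}
This is possible because the left--hand side tends to $\ln2/C_s$ as
$r\to H(X|Z)$ and $\tau\to0$. Let $c$ be as in Lemma 3. For large $\ell$, set
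$$k=\lceil\sqrt\ell\rceil,\qquad n_0=\lceil k(E^*+1)/c\rceil,\qquad
m=\lfloor(\ell-n_0)/k\rfloor,\qquad\epsilon_0=e^{-cn_0}.$$
These parameters stay fixed while $N\to\infty$ through multiples of $N_0$. The
codeword has three parts.
\begin{enumerate}
\item The first part, the {\it pool}, is an array with $m$ rows of
$q=\lfloor\tau N/\ell\rfloor$ cells. Each cell holds $k$ bits, which the encoder
draws privately from $\mu$, independently across cells and of the source. The
length of this part is $mkq\le\tau N$.
\item Each source index $i$ addresses one cell in each row. Its mask $B_i$ is
the parity of all the bits in these $m$ cells, and $T_i=U_i\oplus B_i$. (Masks
of this shape appear in Maurer's randomized cipher \cite{Maurer92}.) The
sequence $T^N$ is cut into blocks of $N_0$ bits, and a block $t$ is sent as a
privately chosen, uniformly distributed word of $\calC_t$. The length of this
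part is at most $N\ln2/r$.
\item The source vectors are divided among $\lceil e^{N(R_0+3\tau)}\rceil$ bins.
The bin index $M$ of $U^N$ is sent by an ordinary wiretap code.
\end{enumerate}
For the third part, we use the following fact \cite{Wyner75}, \cite{CK78}. At
every rate below $C_s$, there are randomized codes for a uniform message whose
block error probability and leakage per channel use both tend to zero. By
(\ref{budget}), such a code fits within a total length of $\lambda N$.

For now, let all addresses and bin assignments be independent and uniform, and
let $\Omega$ denote their collection, which is known to all parties. Averaged
over $\Omega$, the index $M$ is uniform.

The code is $\ell$--systematic for every value of $\Omega$. Indeed, the
sub--codes are disjoint, so $T_i$ is a function of $n_0$ code symbols, while
$B_i$ is a function of $mk$ others, and $n_0+mk\le\ell$.

\medskip\noindent
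{\bf Reliability.}
The sequence $T^N$ is uniform, so the inner codewords are i.i.d. They have
constant weight. By the concavity and continuity of $H(X|Y)$ in $P_X$, the
entropy of each, given its output at the legitimate receiver, is at most
$n_0[H(X|Y)+o(1)]$ as $n_0\to\infty$. Hence, for large $\ell$, conditional
typicality gives the receiver a list of at most $e^{N(R_0+\tau)}$ candidates for
the second part, which contains the true one with probability tending to one.
There are at most $2^{\tau N}$ candidates for the pool. Together, they yield a
list of at most
\begin{equation}
\label{list}
e^{N(R_0+\tau+\tau\ln2)}\le e^{N(R_0+2\tau)}
\end{equation}
candidates for $U^N$. This list and $U^N$ are independent of the bin
assignment, so the probability that a false candidate lies in bin $M$ is at
most $e^{-\tau N}$. After decoding $M$, the receiver thus finds $U^N$ with
vanishing error probability.

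\medskip\noindent
{\bf Leakage.}
Let $\bZ_1,\bZ_2,\bZ_3$ be the wiretapper's observations of the three parts.
Given $M$, the vector $\bZ_3$ is independent of
$(U^N,\bZ_1,\bZ_2,\Omega)$. Therefore
\begin{equation}
\label{third}
I(U^N;Z^n|\Omega)\le I(U^N;\bZ_1,\bZ_2|\Omega)+I(M;\bZ_3)
=I(U^N;\bZ_1,\bZ_2|\Omega)+o(N).
\end{equation}
By Lemma 3, $\Pr\{\cdot|\calC_t\}=(1-\epsilon_0)Q+\epsilon_0Q_t$ for some
distribution $Q_t$. As in the reduction of \cite{DDF14}, $\bZ_2$ can then be
simulated by an observer who is shown each block of $T^N$ independently with
probability $\epsilon_0$, and nothing of the other blocks. Let $\calR$ be the set
of indices in the blocks shown. Since $U^N$ is independent of
$(B^N,\bZ_1,\calR,\Omega)$,
\begin{equation}
\label{deficit}
I(U^N;\bZ_1,\bZ_2|\Omega)\le I(U^N;T_\calR|\bZ_1,\calR,\Omega)
=\bE|\calR|\ln2-H(B_\calR|\bZ_1,\calR,\Omega).
\end{equation}

Fix $\calR$ and $\Omega$. Call a cell of $i\in\calR$ {\it shared} if another
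index in $\calR$ also addresses it, and let $\sigma_i$ be the number of shared
cells of $i$. Let $O_i$ denote the contents of all cells addressed by
$\calR\setminus\{i\}$. These determine the other masks in $B_\calR$, so by the
chain rule,
\begin{equation}
\label{genie}
|\calR|\ln2-H(B_\calR|\bZ_1)\le\sum_{i\in\calR}[\ln2-H(B_i|\bZ_1,O_i)].
\end{equation}
Up to a sign, $\bE[(-1)^{B_i}|\bZ_1,O_i]$ is the product of the posterior biases
of the parities of the $m-\sigma_i$ unshared cells. These biases are
independent, each with second moment $\theta$. By (\ref{pinsker}), the $i$--th
term in (\ref{genie}) is at most $\theta^{m-\sigma_i}$.

Next, average over $\Omega$. Given $\calR$, each cell of $i$ is shared with
probability at most $|\calR|/q$, independently across the rows. Thus
$$\bE\{\theta^{m-\sigma_i}|\calR\}\le\min\{1,(\theta+|\calR|/q)^m\}.$$
As $N\to\infty$, $|\calR|/q\to\epsilon_0\ell/\tau$ in probability, and
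$\epsilon_0\ell/\tau\le e^{-kE^*}$ for large $\ell$ by the choice of $n_0$.
Combining (\ref{third})--(\ref{genie}), we obtain
\begin{align}
\limsup_{N\to\infty}\frac{I(U^N;Z^n|\Omega)}N
&\le\big(\theta+e^{-kE^*}\big)^m\nonumber\\
&\stackrel{\rm(a)}{\le}\exp\{-mkE^*+O(m\ln\ln k)\}\nonumber\\
&\stackrel{\rm(b)}{\le}\exp\{-\ell E^*+O(\sqrt\ell\ln\ln\ell)\},
\end{align}
where (a) follows from (\ref{theta}), and (b) from $mk=\ell-O(\sqrt\ell)$ and
$m\le\sqrt\ell$. By Markov's inequality, for each $N$ there is a value of
$\Omega$ for which both the leakage and the error probability are at most
three times their averages. Fixing this value completes the proof of
Theorem 1.

\medskip\noindent
{\bf Read--out with errors.}
For Theorem 2, fix $a,b\in(0,1)$, and take $k=1$, $n_0=\lceil\sqrt\ell\rceil$,
$m=\ell-n_0$, and $\epsilon_0=e^{-cn_0}$. The encoder privately forms a set
$\calD$ of {\it decoys}, which contains each source index independently with
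probability $\epsilon_0$. Given $\calD$, the cells are drawn independently:
from Bernoulli($b$) if some decoy addresses them, and from Bernoulli($a$)
otherwise. The mask $B_i$ is the parity of the cells of $i$ if
$i\notin\calD$, and it is a fresh fair bit if $i\in\calD$. The rest of the
encoder and the read--out functions are unchanged.

For every $\Omega$, the read--outs err independently, each with probability
$\epsilon_0/2$, which is below $\delta$ for large $\ell$. The receiver enlarges
its list by all error patterns of weight at most $\epsilon_0N$. This multiplies
the left--hand side of (\ref{list}) by at most $e^{Nh(\epsilon_0)}$, and for
large $\ell$, the inequality still holds. So the code remains reliable.

Relations (\ref{third}) and (\ref{deficit}) hold as before. Now call a cell of
$i\in\calR$ shared if an index in $(\calR\cup\calD)\setminus\{i\}$ addresses
it. Let $O_i$ consist of the set $\calD\setminus\{i\}$, the fresh bits of its
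members, and the contents of all cells addressed by
$(\calR\cup\calD)\setminus\{i\}$. Again $O_i$ determines the other masks in
$B_\calR$, so (\ref{genie}) holds.

Condition on $\calR$, $\Omega$ and $\calD\setminus\{i\}$. The only parts of
$(\bZ_1,O_i)$ relevant to $B_i$ are the contents $\bx$ of the $\sigma_i$ shared
cells of $i$, and the outputs $\bz$ of its $m-\sigma_i$ other cells. Let $\nu$
and $\nu'$ be the distributions of $\bx$ given $i\notin\calD$ and given
$i\in\calD$, respectively. The latter is i.i.d.\ Bernoulli($b$), so
$\nu'(\bx)\ge\beta^{-\sigma_i}$, where $\beta=1/\min\{b,1-b\}$. Since the mask
of a decoy is unbiased,
\begin{align*}
\Pr\{\bx,\bz\}\cdot\big|\bE[(-1)^{B_i}|\bx,\bz]\big|
&=(1-\epsilon_0)\nu(\bx)\prod_j|P_a^-(z_j)|,\\
\Pr\{\bx,\bz\}&\ge\epsilon_0\nu'(\bx)\prod_jP_b^+(z_j).
\end{align*}
Squaring the first relation, dividing by the second, and summing over
$(\bx,\bz)$, we see from (\ref{pinsker}) that the $i$--th term in
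(\ref{genie}) is, under this conditioning, at most
$\epsilon_0^{-1}\beta^{\sigma_i}\chi(a,b)^{m-\sigma_i}$. This quantity is
bounded uniformly in $N$. Given $\calR$ and $\calD$, the cells of $i$ are shared
independently, each with probability at most $(|\calR|+|\calD|)/q$. In
probability, this ratio tends to $2\epsilon_0\ell/\tau$, and $|\calR|/N$ tends
to $\epsilon_0$. Hence
$$\limsup_{N\to\infty}\frac{I(U^N;Z^n|\Omega)}N\le
\Big[\chi(a,b)+\frac{2\beta\epsilon_0\ell}\tau\Big]^m
=\chi(a,b)^\ell e^{o(\ell)}.$$
We fix $\Omega$ as before. By convexity, the infimum of $\chi$ over $(0,1)^2$
equals its minimum $e^{-E^+}$ over $[0,1]^2$, and Theorem 2 follows.

\end{document}
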